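\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cnd}{Condition}

\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dH}{d_{\mathcal{H}}}
\newcommand{\dW}{d_{\mathcal{W}}}

\title{A short proof of posterior consistency\\ for Gamma-type L\'evy subordinators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belomestny, Gugushvili, Schauer and Spreij showed that the L\'evy density of a
Gamma-type subordinator, observed at low frequency, is consistently recovered by a
nonparametric Bayesian procedure with a piecewise linear prior. We give a short,
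elementary proof of their theorem. It rests on a pointwise comparison of the laws of the
increments, which bounds the denominator in Bayes' formula from below in terms of the
likelihood at any parameter value. No laws on path space, Kullback--Leibler estimates,
tests, entropy bounds or maximal inequalities are needed. Under the original assumptions
we obtain almost sure convergence, with an explicit exponential bound on the posterior
mass outside a Hellinger ball.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In this paper we revisit posterior consistency for $\theta$-subordinators. These are
increasing L\'evy processes whose L\'evy density is that of a Gamma process, multiplied
by an unknown factor $e^{-\theta(x)}$. \citet{bgss19} put a piecewise linear prior on
$\theta$ and proved that the posterior, based on $n$ equally spaced observations,
concentrates on Hellinger neighbourhoods of the true law of an increment (their
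Theorem~4.1). From this they deduced consistency for the L\'evy measure in a weak
topology.

The obstacle in this problem is that the density of an increment has no usable closed
form. Our observation is that two such densities can nevertheless be compared pointwise.
If the ratio of two L\'evy densities lies between $e^{-\delta x}$ and $e^{\delta x}$, then
the ratio of the increment densities at $z$ is at least $e^{-\delta(z+2m)}$, where $m$
bounds the mean of an increment. The prior gives mass at least $e^{-o(n)}$ to such a
neighbourhood of \emph{every} point in its support, and of the truth. These two facts
reduce consistency to computing the expectation of the square root of a likelihood ratio.

\subsection{Literature overview}

Frequentist properties of nonparametric posteriors for L\'evy processes were first
studied in the compound Poisson case; see \citet{gms15} and \citet{ns19}. The infinite
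activity result considered here is due to \citet{bgss19}. It is also presented in the
survey by \citet{bms23}, and we know of no proof other than the original one. That proof
treats the two parts of Bayes' formula separately, with the help of ten lemmas. For the
denominator, it bounds the Kullback--Leibler divergence and a second moment analogue
through the laws of the continuously observed processes, and applies Lemma~8.1 of
\citet{ggv00}. For the numerator, it uses the Hellinger distance on path space, an
entropy integral and the likelihood ratio inequality of \citet{ws95}. Of these steps we
retain only the elementary prior mass computation (their Lemma~A.7), which we prove again
with an arbitrary centre.

The use of square roots in consistency proofs is not new. \citet{wh01} showed that the
prior integral of the square root of the likelihood ratio, taken outside a Hellinger
ball, is exponentially small; our display \eqref{eq:affinity} is their computation. One
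can pass from there to the posterior by controlling the largest likelihood ratio, as they
do; see \citet{bw26} for a recent approach based on such control. Alternatively, one can
cover the model by small sets and bound the posterior mass of each by its square root, as
in \citet{walker04}. Our inequality \eqref{eq:main} is a version of Walker's device for
the posterior density, and needs no covering.

The two ingredients of our pointwise comparison are classical as well. One is the Esscher
transform; see, e.g., \citet{kyprianou06}. The other is that adding a finite measure to a
L\'evy measure adds an independent compound Poisson variable, which vanishes with
positive probability. This is a familiar tool for estimating transition densities; see,
e.g., \citet{ryznar02} and \citet{bs12}. Our contribution is to combine these ideas into
a proof that needs only two short lemmas.

\subsection{Structure of the paper}

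Section~\ref{sec:problem} fixes the model and the notation.
Section~\ref{sec:consistency} contains the two consistency theorems and their proofs, and
Section~\ref{sec:outlook} comments on the scope of the argument. The auxiliary results
are proved in Appendix~\ref{app}.

\section{Statistical problem and approach}
\label{sec:problem}

We work in the setting of Section~4 of \citet{bgss19}, which we now recall.

\subsection{Statistical problem}

Let $v\geq0$ be a Borel function on $(0,\infty)$ with
$\int_0^\infty(x\wedge1)v(x)\,\dd x<\infty$, and let $\QQ_v$ be the law at time one of
the subordinator with zero drift and L\'evy density $v$. By the L\'evy--Khintchine
formula, see \citet{sato99}, $\QQ_v$ is the probability measure on $[0,\infty)$
determined by
\begin{equation}
\label{eq:laplace}
\int e^{-sz}\,\QQ_v(\dd z)=e^{-\psi_v(s)},\qquad
\psi_v(s)=\int_0^\infty(1-e^{-sx})v(x)\,\dd x,\qquad s\geq0.
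\end{equation}
Multiplying two such transforms, letting $s\to\infty$, and differentiating at $s=0$ give,
respectively,
\begin{equation}
\label{eq:facts}
\QQ_{u+v}=\QQ_u*\QQ_v,\qquad
\QQ_v(\{0\})=e^{-\int_0^\infty v(x)\,\dd x},\qquad
\int z\,\QQ_v(\dd z)=\int_0^\infty xv(x)\,\dd x.
\end{equation}
A $\theta$-subordinator corresponds to
\begin{equation}
\label{eq:levy}
v(x)=\frac{\beta}{x}\,e^{-\alpha x-\theta(x)},\qquad x>0.
\end{equation}
Throughout, $\beta>0$ is known. \citet{bgss19} set $\beta=1$, but its value plays no role
below.

We observe $X_1,\dots,X_n$, where $X$ is a $\theta$-subordinator with $X_0=0$, whose
L\'evy density $v_0$ has parameters $\alpha_0$ and $\theta_0$. The increments
$Z_i=X_i-X_{i-1}$ are independent with law $\QQ_{v_0}$. We write
$\cZ_n=(Z_1,\dots,Z_n)$. Expectations and almost sure statements refer to the law
$\QQ_{v_0}^\infty$ of the whole sequence of increments.

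\subsection{Prior}

Fix constants $0<\underline b<\overline b<\infty$,
$0<\underline\alpha<\overline\alpha<\infty$ and $\overline\theta>0$. For $N=N_n$, take a
grid $\underline b=b_1<\dots<b_N=\overline b$ with mesh
$\Delta_n=\max_k(b_{k+1}-b_k)$. The bins are $B_k=[b_k,b_{k+1})$, $k=1,\dots,N-1$, with
the point $\overline b$ added to the last one. Let $V_n$ consist of the densities
\eqref{eq:levy} with
\[
\alpha\in[\underline\alpha,\overline\alpha],\qquad
\theta(x)=\sum_{k=1}^{N-1}(\rho_k+\theta_kx)\one_{B_k}(x),\qquad
\rho_k,\theta_k\in[-\overline\theta,\overline\theta].
\]
We call the $2N-1$ numbers $\alpha,\rho_k,\theta_k$ the coefficients of $v\in V_n$. A law
for the coefficients, specified in Condition~\ref{cnd:prior} below, induces a prior
$\Pi_n$ on $V_n$.

\section{Posterior consistency}
\label{sec:consistency}

In this section we prove consistency first for the law of an increment, and then for the
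L\'evy measure.

\subsection{Main results}

The assumptions concern the truth and the prior.

\begin{cnd}
\label{cnd:truth}
We have $\alpha_0\in[\underline\alpha,\overline\alpha]$. The function $\theta_0$ vanishes
outside $[\underline b,\overline b]$ and satisfies $\|\theta_0\|_\infty\leq\overline\theta$.
For some $L>0$ and $\lambda\in(0,1]$, one has
$|\theta_0(x)-\theta_0(y)|\leq L|x-y|^\lambda$ for all
$x,y\in[\underline b,\overline b]$.
\end{cnd}

\begin{cnd}
\label{cnd:prior}
Under $\Pi_n$ the coefficients are independent, and each is uniformly distributed on its
range. The grids satisfy $\Delta_n\to0$ and $N_n/n\to0$.
\end{cnd}

These conditions hold under the assumptions of Theorem~4.1 in \citet{bgss19}. In
particular, the bins there have equal length (see the proof of their Lemma~A.7), in which
case $\Delta_n\to0$ is the same as their requirement $N_n\to\infty$.

Put $V=\{v_0\}\cup\bigcup_nV_n$. For each element of $V$, the function $\theta$ is
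bounded in absolute value by $M=\overline\theta(1+\overline b)$. Hence
\begin{equation}
\label{eq:mean}
\int_0^\infty xv(x)\,\dd x\leq m:=\beta e^M/\underline\alpha,\qquad v\in V.
\end{equation}
Since $\theta$ also vanishes on $(0,\underline b)$, the distance
\[
d(v,w)=\sup_{x>0}\,\frac1x\left|\log\frac{w(x)}{v(x)}\right|
\]
is finite on $V$. The proof uses two properties of this distance, established in
Lemmas~\ref{lem:compare} and~\ref{lem:prior}. First, for $v,w\in V$,
\begin{equation}
\label{eq:compare}
d(v,w)\leq\delta\quad\Longrightarrow\quad
\QQ_w(\dd z)\geq e^{-\delta(z+2m)}\,\QQ_v(\dd z).
\end{equation}
Second, there is a constant $c>0$ such that, whenever
$2L\Delta_n^\lambda/\underline b\leq\delta\leq1$,
\begin{equation}
\label{eq:prior}
\Pi_n\bigl(w\colon d(v,w)\leq\delta\bigr)\geq(c\delta)^{2N_n}
\qquad\text{for every }v\in V_n\cup\{v_0\}.
\end{equation}

By \eqref{eq:compare}, the laws $\QQ_v$, $v\in V$, are equivalent. As usual, we take their
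densities to be jointly measurable in the coefficients and the observation. Bayes'
formula then reads
\[
\Pi_n(A\mid\cZ_n)=\frac1{D_n}\int_AR_n(v)\,\Pi_n(\dd v),\qquad
R_n(v)=\prod_{i=1}^n\frac{\dd\QQ_v}{\dd\QQ_{v_0}}(Z_i),\qquad
D_n=\int R_n\,\dd\Pi_n.
\]
We normalise the Hellinger distance by
$\dH^2(\mathbb P,\QQ)=1-\int\sqrt{\dd\mathbb P\,\dd\QQ}$. The second assertion of the next
theorem is Theorem~4.1 of \citet{bgss19}.

\begin{thm}
\label{thm:hellinger}
Under Conditions~\ref{cnd:truth} and~\ref{cnd:prior}, for every $\epsilon>0$,
\[
\limsup_{n\to\infty}\frac1n\log
\Pi_n\bigl(v\colon\dH(\QQ_{v_0},\QQ_v)>\epsilon\mid\cZ_n\bigr)\leq-\epsilon^2
\qquad\text{a.s.}
\]
In particular, for all $\epsilon,\varepsilon>0$, as $n\to\infty$,
\[
\QQ_{v_0}^n\Bigl(\Pi_n\bigl(v\colon\dH(\QQ_{v_0},\QQ_v)>\epsilon\mid\cZ_n\bigr)
>\varepsilon\Bigr)\to0.
\]
\end{thm}

\begin{proof}
Fix $\delta\in(0,1]$, and let $n$ be so large that \eqref{eq:prior} holds. Take
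$v\in V_n\cup\{v_0\}$. Since $Z_1+\dots+Z_n=X_n$, the bound \eqref{eq:compare} gives
$R_n(w)\geq e^{-\delta(X_n+2mn)}R_n(v)$ a.s.\ for each $w\in V_n$ with
$d(v,w)\leq\delta$. Integrating over these $w$ and using \eqref{eq:prior}, we get
\[
D_n\geq R_n(v)/C_n\quad\text{a.s.},\qquad\text{where }
C_n=(c\delta)^{-2N_n}e^{\delta(X_n+2mn)}.
\]
(Null sets may depend on $v$ and $w$. By Fubini's theorem this does not affect integrals
with respect to $\Pi_n$.) The choice $v=v_0$ gives $D_n\geq1/C_n$. The geometric mean of
the two bounds is $D_n\geq\sqrt{R_n(v)}/C_n$. Therefore, with
$A_n=\{v\in V_n\colon\dH(\QQ_{v_0},\QQ_v)>\epsilon\}$,
\begin{equation}
\label{eq:main}
\Pi_n(A_n\mid\cZ_n)\leq C_nS_n\quad\text{a.s.},\qquad\text{where }
S_n=\int_{A_n}\sqrt{R_n(v)}\,\Pi_n(\dd v).
\end{equation}
By independence of the increments,
\begin{equation}
\label{eq:affinity}
\EE S_n=\int_{A_n}\bigl(1-\dH^2(\QQ_{v_0},\QQ_v)\bigr)^n\,\Pi_n(\dd v)
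\leq e^{-n\epsilon^2}.
\end{equation}
Markov's inequality and the Borel--Cantelli lemma show that, almost surely,
$S_n\leq n^2e^{-n\epsilon^2}$ for all large $n$. Moreover, $N_n/n\to0$, and
$X_n/n\to\EE Z_1\leq m$ a.s.\ by the law of large numbers, \eqref{eq:facts} and
\eqref{eq:mean}. Thus \eqref{eq:main} yields
\[
\limsup_{n\to\infty}\frac1n\log\Pi_n(A_n\mid\cZ_n)\leq3m\delta-\epsilon^2
\qquad\text{a.s.}
\]
Letting $\delta\downarrow0$ along a sequence proves the first assertion. It follows that
$\Pi_n(A_n\mid\cZ_n)\to0$ almost surely, and hence in probability.
\end{proof}

We turn to the L\'evy measure. Following \citet{bgss19}, we associate with $v\in V$ the
finite measure
\[
\widetilde\nu_v(\dd x)=\gamma_v\,\delta_0(\dd x)+(x^2\wedge1)v(x)\,\dd x,\qquad
\gamma_v=\int_0^1xv(x)\,\dd x,
\]
on $[0,\infty)$, where $\delta_0$ is the unit mass at zero. They obtain the following
continuity property from Gnedenko's convergence theorem for infinitely divisible laws. A
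direct proof by Laplace transforms is in Appendix~\ref{app}.

\begin{prop}
\label{prop:continuity}
If $v_1,v_2,\ldots\in V$ and $\dH(\QQ_{v_0},\QQ_{v_j})\to0$, then
$\widetilde\nu_{v_j}\to\widetilde\nu_{v_0}$ weakly.
\end{prop}

This gives their second consistency theorem, again in an almost sure form.

\begin{thm}
\label{thm:weak}
Suppose that Conditions~\ref{cnd:truth} and~\ref{cnd:prior} hold, and that $\dW$ is a
metric for weak convergence of finite Borel measures. For every $\epsilon>0$,
\[
\Pi_n\bigl(v\colon\dW(\widetilde\nu_{v_0},\widetilde\nu_v)>\epsilon\mid\cZ_n\bigr)\to0
\]
almost surely, and hence in $\QQ_{v_0}^n$-probability.
\end{thm}

\begin{proof}
There is an $\eta>0$ such that every $v\in V$ with
$\dW(\widetilde\nu_{v_0},\widetilde\nu_v)>\epsilon$ satisfies
$\dH(\QQ_{v_0},\QQ_v)>\eta$. Otherwise, taking $\eta=1/j$ would produce a sequence that
contradicts Proposition~\ref{prop:continuity}. Now apply Theorem~\ref{thm:hellinger} with
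$\eta$ in place of $\epsilon$.
\end{proof}

\section{Outlook}
\label{sec:outlook}

The factor $\beta/x$ in \eqref{eq:levy} cancels from the distance $d$, and enters the
proofs only through \eqref{eq:mean}. Both theorems therefore remain true when it is
replaced by $\beta/x^{1+a}$ with known $a\in[0,1)$: take
$m=\beta e^M\Gamma(1-a)\underline\alpha^{\,a-1}$. Models of this tempered stable type were
suggested in Section~9 of \citet{bgss19}. On the other hand, densities with different
values of $\beta$ are at infinite $d$-distance. Like the original proof, ours does not
cover an unknown $\beta$.

The bounds \eqref{eq:main} and \eqref{eq:affinity} are not asymptotic, so they also give a
contraction rate. Take equal bins with $N_n\asymp(n/\log n)^{1/(1+\lambda)}$, and
$\delta=\delta_n=2L\Delta_n^\lambda/\underline b$. Then $N_n\log n\asymp n\delta_n$, so
there is a constant $K$ such that, almost surely, $\log(n^2C_n)\leq Kn\delta_n$ for all
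large $n$. The posterior mass outside the Hellinger ball of radius
\[
\epsilon_n=\sqrt{(K+1)\delta_n}\asymp(\log n/n)^{\lambda/(2+2\lambda)}
\]
is then eventually at most $e^{-n\delta_n}$, almost surely. We do not claim that this rate
is optimal.

\appendix

\section{Technical results for Section~\ref{sec:consistency}}
\label{app}

The first lemma is the pointwise comparison \eqref{eq:compare}.

\begin{lemma}
\label{lem:compare}
If $v,w\in V$ and $d(v,w)\leq\delta$, then
$\QQ_w(\dd z)\geq e^{-\delta(z+2m)}\,\QQ_v(\dd z)$ as measures on $[0,\infty)$.
\end{lemma}

\begin{proof}
Put $u(x)=e^{-\delta x}v(x)$. By \eqref{eq:laplace},
$\psi_u(s)=\psi_v(s+\delta)-\psi_v(\delta)$. Uniqueness of Laplace transforms gives
\[
\QQ_u(\dd z)=e^{\psi_v(\delta)}e^{-\delta z}\,\QQ_v(\dd z)\geq e^{-\delta z}\,\QQ_v(\dd z).
\]
The assumption $d(v,w)\leq\delta$ means that $e^{-2\delta x}w(x)\leq u(x)\leq w(x)$. Hence
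$0\leq w(x)-u(x)\leq2\delta xw(x)$, and the integral of $w-u$ is at most $2\delta m$ by
\eqref{eq:mean}. Now \eqref{eq:facts} yields
\[
\QQ_w=\QQ_{w-u}*\QQ_u\geq\QQ_{w-u}(\{0\})\,\QQ_u\geq e^{-2\delta m}\,\QQ_u.
\]
The two displays together prove the lemma.
\end{proof}

The second lemma is the prior mass bound \eqref{eq:prior}.

\begin{lemma}
\label{lem:prior}
There is a constant $c>0$, depending only on
$\underline b,\underline\alpha,\overline\alpha,\overline\theta$, such that
$\Pi_n(w\colon d(v,w)\leq\delta)\geq(c\delta)^{2N_n}$ whenever $v\in V_n\cup\{v_0\}$ and
$2L\Delta_n^\lambda/\underline b\leq\delta\leq1$.
\end{lemma}

\begin{proof}
There is a $v^*\in V_n$ with $d(v,v^*)\leq\delta/2$. Indeed, for $v\in V_n$ take $v^*=v$.
For $v=v_0$ take the coefficients $\alpha=\alpha_0$, $\rho_k=\theta_0(b_k)$ and
$\theta_k=0$, $k=1,\dots,N_n-1$; then
$d(v_0,v^*)\leq L\Delta_n^\lambda/\underline b$ by Condition~\ref{cnd:truth}.

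Put $r=\delta/(4+2/\underline b)$. If each coefficient of $w\in V_n$ is within $r$ of the
corresponding coefficient of $v^*$, then $d(v^*,w)\leq r+r/\underline b+r=\delta/2$, and
so $d(v,w)\leq\delta$. A uniform variable on an interval of length $l$ falls within $r$ of
any given point of that interval, endpoints included, with probability at least
$\min\{1,r/l\}$. Each of our $2N_n-1$ independent constraints thus has probability at
least
\[
\frac{r}{\max\{1,\,2\overline\theta,\,\overline\alpha-\underline\alpha\}}=:c\delta.
\]
Since $c\delta\leq1$, the claim follows.
\end{proof}

It remains to prove the continuity statement used for Theorem~\ref{thm:weak}.

\begin{proof}[Proof of Proposition~\ref{prop:continuity}]
We use the continuity theorem for Laplace transforms: if $\mu_j,\mu$ are non-zero finite
measures on $[0,\infty)$ and $\int e^{-sx}\mu_j(\dd x)\to\int e^{-sx}\mu(\dd x)$ for all
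$s\geq0$, then $\mu_j\to\mu$ weakly; see Section~XIII.1 in \citet{feller71}.

Hellinger convergence implies convergence in total variation, so
$\psi_{v_j}(s)\to\psi_{v_0}(s)$ for all $s\geq0$ by \eqref{eq:laplace}. The finite measure
$\mu_v(\dd x)=(1-e^{-x})v(x)\,\dd x$ has Laplace transform $\psi_v(s+1)-\psi_v(s)$.
Therefore $\mu_{v_j}\to\mu_{v_0}$ weakly. For a bounded continuous function $f$ on
$[0,\infty)$ and $v\in V$,
\[
\int f\,\dd\widetilde\nu_v=\int g\,\dd\mu_v,\qquad
g(x)=\frac{f(0)\,x\one_{(0,1]}(x)+f(x)(x^2\wedge1)}{1-e^{-x}},\quad x>0.
\]
With $g(0)=f(0)$, the function $g$ is bounded on $[0,\infty)$ and continuous except
possibly at $x=1$. Since $\mu_{v_0}(\{1\})=0$, we conclude that
$\int g\,\dd\mu_{v_j}\to\int g\,\dd\mu_{v_0}$, as required.
\end{proof}

\end{document}
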